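# The price of variance reduction: How often low-variance baselines make natural policy gradient fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baselines are usually added to policy gradient methods to lower the variance of their updates. Chung et al. (2021) found one three-armed bandit on which natural policy gradient with the minimum-variance baseline converges to a suboptimal arm with positive probability. We show that this happens on every deterministic bandit with a unique best arm and at least three distinct rewards. It happens for every initialization, every stepsize, and every baseline whose variance stays within a constant factor of the minimum. We also compute the failure probability. As the stepsize $\alpha$ tends to zero, all these baselines commit to a suboptimal arm $j$ with probability
$$\Big(\frac{r_j-r_{\min}}{2(r_{\max}-r_{\min})}+o(1)\Big)\frac1{\log(1/\alpha)},$$
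whereas the earlier argument gives only $e^{-\Theta(1/\alpha)}$. The condition on the variance is sharp: if the factor may grow to infinity, however slowly, some baseline converges to the optimal arm almost surely.

## 1 Introduction

In a $K$-armed bandit, a policy $\pi_\theta$ is a distribution over arms with rewards $r_1,\dots,r_K$, and policy optimization seeks to maximize $J(\theta)=\sum_i\pi_\theta(i)r_i$. Natural policy gradient (NPG; Kakade, 2001) does so by preconditioning the gradient with the inverse Fisher information. In its on-policy stochastic form, each update uses one arm drawn from the current policy. A *baseline* can be subtracted from the reward without biasing the update, and it is classically chosen to minimize variance (Greensmith et al., 2004; Peters and Schaal, 2008).

Chung et al. (2021, Theorem 1) showed that this choice can be harmful. With rewards $(1,0.7,0)$ and a uniform initial policy, the minimum-variance baseline may draw the second arm forever. A noisier *gap* baseline, lying between the two best rewards, finds the best arm almost surely.

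Mei et al. (2021) extended the gap baseline result to $K$ arms. They also showed that, with positive rewards and no baseline, every arm is a possible limit. Mei et al. (2022) proved almost sure convergence with the value baseline despite its unbounded variance. Other recent work concerns the unpreconditioned gradient, which converges for every constant stepsize (Mei et al., 2024) and admits regret bounds for small ones (Lattimore, 2026).

These works show that low variance is not needed for convergence. They leave open whether the failure of the minimum-variance baseline is typical, and whether it is likely. Their failure proofs use runs that draw only bad arms from the first step onwards, which have probability exponentially small in $1/\alpha$. For the related linear reward-inaction algorithm, the failure probability is $O(\alpha)$ (Lamberton et al., 2004, Theorem 2). One might therefore hope that a slightly different baseline or a smaller stepsize solves the problem.

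### Contributions

We show that **every baseline within a constant factor of the minimum variance fails with positive probability** as soon as there are three distinct rewards. Every arm that is better than the worst is a possible limit. For the minimum-variance baseline itself, these are almost surely the only outcomes.

Our main quantitative result is **the asymptotic failure probability, with its leading constant**. It has order $1/\log(1/\alpha)$. The constant depends neither on the initial policy nor on which low-variance baseline is used. The same analysis covers constant baselines below the best reward.

We also determine **exactly how much extra variance convergence requires**. Suppose the variance at step $t$ may exceed the minimum by a nondecreasing factor $C_t$. Then an almost surely convergent baseline exists if and only if $C_t\to\infty$. Both halves of the theorem of Chung et al. are thus strengthened.

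## 2 Baselines, variance & commitment

Until Section 5, the rewards are deterministic and satisfy $r_1>r_2\ge\dots\ge r_K$. We write
$$D=r_1-r_K,\qquad \Delta=r_1-r_2,\qquad U=\{i:r_i>r_K\},\qquad \gamma=\min_{i\in U}(r_i-r_K).$$
The policy is $\pi_t(i)=e^{\theta_t(i)}/Z_t$, where $Z_t=\sum_i e^{\theta_t(i)}$ and $\theta_0\in\mathbb R^K$. An arm with the largest logit is called a *leader*.

The Fisher matrix is $F=\mathrm{diag}(\pi)-\pi\pi^\top$. The minimum-norm solution of $Fx=\nabla\log\pi(i)=e_i-\pi$ is $(e_i-\mathbf 1/K)/\pi(i)$. The natural gradient estimate with baseline $b$ is therefore
$$g=\frac{r_A-b}{\pi(A)}\,(e_A-\mathbf 1/K),\qquad A\sim\pi .$$
A common shift of the logits has no effect on the policy, so NPG can be written as
$$\theta_{t+1}=\theta_t+\alpha\,\frac{r_{A_t}-b_t}{\pi_t(A_t)}\,e_{A_t},\qquad A_t\sim\pi_t. \tag{1}$$
The baseline $b_t$ may be any function of the history $(A_0,\dots,A_{t-1})$, and may depend on $r$, $\alpha$ and $\theta_0$.

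A run *commits to arm $j$* if $A_t=j$ for all large $t$ and $\pi_t(j)\to1$. We denote this event by $E_j$. The *failure probability* is $\rho=\mathbb P(\pi_t(1)\not\to1)$.

### 2.1 Efficient baselines

The mean of $g$ is $r-\bar r\mathbf 1$, where $\bar r=\frac1K\sum_i r_i$. Its variance $\mathbb E\|g-\mathbb Eg\|^2$ equals
$$\mathrm{Var}_\pi(b)=\Big(1-\frac1K\Big)\sum_i\frac{(r_i-b)^2}{\pi(i)}-\|r-\bar r\mathbf 1\|^2. \tag{2}$$
Completing the square gives
$$\mathrm{Var}_\pi(b)=\mathrm{Var}^*_\pi+\Big(1-\frac1K\Big)(b-b^*_\pi)^2\sum_i\frac1{\pi(i)},\qquad b^*_\pi=\frac{\sum_i r_i/\pi(i)}{\sum_i1/\pi(i)}, \tag{3}$$
where $\mathrm{Var}^*_\pi\ge0$ is the minimum. We write $b^*_t=b^*_{\pi_t}$.

This is the minimum-variance baseline for NPG derived by Chung et al. They also check their example for the baseline that minimizes the variance of the unpreconditioned gradient. Here, variance always refers to the estimate that the algorithm uses.

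**Definition.** A *budget* is a nondecreasing sequence $(C_t)$ in $[1,\infty)$. A baseline *respects* it if $\mathrm{Var}_{\pi_t}(b_t)\le C_t\mathrm{Var}^*_{\pi_t}$ for every $t$ and every history. A baseline that respects the constant budget $C$ is *$C$-efficient*.

## 3 Convergence to suboptimal policies with efficient baselines

We begin with constant baselines, where the mechanism of failure is easiest to see. Throughout, $L=\log(1/\alpha)$. The main text gives intuition, and complete proofs are in the appendix.

### 3.1 A simple case: constant baselines

**Proposition 1.** *Fix $K\ge2$, the rewards, $\theta_0$ and a constant baseline $\beta<r_1$. As $\alpha\to0$, for every $j\ne1$,*
$$\mathbb P(E_j)=\frac{(r_j-\beta)_+}{2(r_1-\beta)L}+O\Big(\frac{\log L}{L^2}\Big),$$
*and $\rho=\sum_{j\neq1}\mathbb P(E_j)+O(\log L/L^2)$.*

A typical failing run first comes very close to the optimal policy. Arm $j$ then stops being drawn, and its probability shrinks by a factor of about $e^{-\alpha(r_1-\beta)}$ per step. The chance that it is drawn again after its probability has fallen to $x\ll\alpha$ is about $x/(\alpha(r_1-\beta))$.

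Such a late draw raises the logit of arm $j$ by at least $\alpha(r_j-\beta)/x$. A jump of about $L$ makes arm $j$ the leader, but arm 1 is then still drawn often enough to recover. A jump beyond $2L$ pushes the probability of arm 1 below $\alpha$, and recovery becomes unlikely. Setting $\alpha(r_j-\beta)/x=2L$ gives the formula.

For the two-armed example of Chung et al., with rewards $(1,0)$ and $\beta=-1$, we obtain $\rho\sim1/(4L)$.

### 3.2 Near-minimal variance is detrimental in general

**Theorem 1.** *Fix $K\ge3$, the rewards, $\theta_0$ and $C\ge1$.*

*(a) For every $\alpha>0$ and every $C$-efficient baseline, $\mathbb P(E_j)>0$ for all $j\in U$.*

*(b) For every $\alpha>0$, the minimum-variance baseline satisfies $\sum_{j\in U}\mathbb P(E_j)=1$. In particular, it has $\rho=0$ if and only if $r_2=r_K$.*

*(c) As $\alpha\to0$, uniformly over $C$-efficient baselines, for every $j\ne1$,*
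$$\mathbb P(E_j)=\frac{r_j-r_K}{2(r_1-r_K)L}+O\Big(\frac{\log L}{L^2}\Big),\qquad \rho=\frac1{2L}\sum_{j=2}^K\frac{r_j-r_K}{r_1-r_K}+O\Big(\frac{\log L}{L^2}\Big).$$

The reason is visible in (2). The variance is dominated by the least likely arm, so an efficient baseline must stay close to that arm's reward. When learning goes well, the least likely arm is a worst one. The baseline is then pinned near $r_K$, and every better arm is reinforced whenever it is drawn. Chung et al. call such reinforcement *committal* behaviour.

To first order, every efficient baseline therefore fails as often as the constant baseline $r_K$. On the bandit $(1,0.7,0)$ we get $\rho\sim0.35/\log(1/\alpha)$, the same as with no baseline at all. In this regime, halving the failure probability requires squaring the stepsize.

## 4 Restoring convergence

### 4.1 Convergence guarantees with a growing budget

When $r_2>r_K$, Theorem 1 implies that neither the gap baseline nor the value baseline is $C$-efficient for any $C$. Any unbounded budget, however, is enough for convergence.

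**Theorem 2.** *Suppose $r_2>r_K$, and fix $\alpha>0$, $\theta_0$ and a budget $(C_t)$. There is a baseline that respects the budget and has $\rho=0$ if and only if $C_t\to\infty$. In that case, it can be chosen so that almost surely $b_t=b^*_t$ for all but finitely many $t$.*

The baseline uses $b^*_t$ by default. While a run is stuck on a wrong arm, the other logits do not move, so the relative cost of the gap baseline stays bounded. The budget eventually covers a temporary switch to the gap baseline, and each switch succeeds with probability bounded away from zero. Chung et al. use a similar repeated-attempts argument for two arms. Like $b^*_t$ and the gap baseline, this construction requires knowledge of the rewards.

### 4.2 Decaying stepsizes

Polynomial stepsizes $\alpha_t=(t+1)^{-p}$ with $0<p<1$ do not restore convergence, even when they satisfy the Robbins–Monro conditions. Lamberton et al. (2004) proved the analogous fact for linear reward-inaction.

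**Proposition 2.** *Theorem 1(a) holds for all deterministic stepsizes $\alpha_t>0$ such that $\sum_{s<t}\alpha_s/\log t\to\infty$.*

## 5 Extension to stochastic rewards

Suppose now that arm $i$ returns independent samples from a bounded distribution with mean $r_i$, and that the observed reward replaces $r_{A_t}$ in (1). The noise adds to (2) a term that does not involve $b$. The minimum-variance baseline is therefore still $b^*_\pi$, and it still fails.

**Proposition 3.** *With bounded stochastic rewards, for every $\alpha>0$ and every $\theta_0$, the minimum-variance baseline commits to each $j\in U$ with positive probability.*

## 6 Conclusion

On deterministic bandits with three or more distinct rewards, near-minimal variance is incompatible with almost sure convergence of on-policy NPG to the optimal arm. The failure probability decays only logarithmically in the stepsize, because a single late draw can undo an almost optimal policy. Any unbounded allowance of extra variance removes the obstruction. We have not determined the failure probability for stochastic rewards, and multi-step MDPs remain open.

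# Appendix

## Organization of the appendix

Appendix A treats a fixed stepsize and proves Theorem 1(a) and (b). Appendix B treats small stepsizes and proves Proposition 1 and Theorem 1(c). Appendix C proves Theorem 2, and Appendix D proves Propositions 2 and 3.

We write $\mathcal F_t=\sigma(A_0,\dots,A_{t-1})$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The *odds against* arm $j$ are $(1-\pi(j))/\pi(j)$. We use three standard facts (Williams, 1991).

- **Doob's inequality.** A square-integrable martingale with $M_0=0$ satisfies $\mathbb P(\max_{t\le n}|M_t|\ge x)\le\mathbb EM_n^2/x^2$.
- **Lévy's zero-one law.** For $E\in\mathcal F_\infty$, $\mathbb P(E\mid\mathcal F_t)\to\mathbf 1_E$ almost surely.
- **The conditional Borel–Cantelli lemma.** Events $B_t\in\mathcal F_{t+1}$ occur infinitely often almost surely on $\{\sum_t\mathbb P(B_t\mid\mathcal F_t)=\infty\}$.

## A Fixed-stepsize theory

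### A.1 Every arm in $U$ is a possible limit

The first lemma is the infinite-product argument of Chung et al. (2021) and Mei et al. (2021).

**Lemma 1 (Repeated draws).** *Fix a history up to time $s$, and let $\omega$ be the odds against $j$ at time $s$. Suppose that $r_j-b_t\ge\delta>0$ for all $t\ge s$ along the continuation that draws only $j$. Then $\pi_t(j)\to1$ along this continuation, and its conditional probability is at least $\exp(-\omega/(1-e^{-\alpha\delta}))$.*

*Proof.* Each draw raises $\theta(j)$ by at least $\alpha\delta$. The odds after $n$ draws therefore satisfy $\omega_n\le\omega e^{-\alpha\delta n}$. The probability of the continuation is $\prod_n(1+\omega_n)^{-1}\ge\exp(-\sum_n\omega_n)$. ∎

Define $\Gamma(\theta)=\min_{i\in U}\theta(i)-\theta(K)$.

**Lemma 2 (Pinning).** *If $\pi=\pi_\theta$ and $\mathrm{Var}_\pi(b)\le C\,\mathrm{Var}^*_\pi$, then*
$$|b-r_K|\le2D\sqrt C\,\min\{1,\sqrt K e^{-\Gamma(\theta)/2}\}.$$

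*Proof.* Let $\Lambda=(1-1/K)\sum_i1/\pi(i)$. By (3),
$$\Lambda(b-b^*_\pi)^2\le\mathrm{Var}_\pi(b)\le C\,\mathrm{Var}_\pi(r_K),\qquad \Lambda(r_K-b^*_\pi)^2\le\mathrm{Var}_\pi(r_K).$$
Hence $|b-r_K|\le2\sqrt{C\,\mathrm{Var}_\pi(r_K)/\Lambda}$. By (2),
$$\frac{\mathrm{Var}_\pi(r_K)}\Lambda\le D^2\,\frac{\sum_{i\in U}e^{-\theta(i)}}{\sum_ie^{-\theta(i)}}\le D^2\min\{1,Ke^{-\Gamma(\theta)}\}.\qquad∎$$

**Lemma 3 (Steering).** *For every baseline and every $M$, some finite history leads to $\Gamma(\theta_t)\ge M$.*

*Proof.* While $\Gamma(\theta_t)<M$, choose the next arm as follows.

- If $b_t\ge r_K+\gamma/2$, draw arm $K$. Every difference $\theta(i)-\theta(K)$ with $i\in U$ grows by at least $\alpha\gamma/2$.
- Otherwise, draw an arm of $U$ with the smallest logit. Its difference grows by at least $\alpha\gamma/2$, and the others are unchanged.

No term of $\sum_{i\in U}(M-\theta(i)+\theta(K))_+$ ever increases. Each step either sets a positive term to zero or lowers the sum by at least $\alpha\gamma/2$. The procedure therefore stops after a bounded number of steps. ∎

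**Proof of Theorem 1(a).** Choose $M$ with $2D\sqrt{CK}e^{-M/2}\le\gamma/2$. The history given by Lemma 3 is finite, so it has positive probability. Continue it by drawing only $j\in U$. Whenever $\Gamma(\theta_t)\ge M$, Lemma 2 gives $r_j-b_t\ge\gamma/2$. The next draw then raises $\theta(j)$ and preserves $\Gamma\ge M$. By induction, Lemma 1 applies with $\delta=\gamma/2$. ∎

### A.2 The minimum-variance baseline always commits

Chung et al. observed that $b^*_t$ decreases along the failing path of their example. In fact it is monotone along every path of every bandit. This mirrors the monotonicity of the value baseline found by Mei et al. (2022).

**Lemma 4.** *If $b_t=b^*_t$, then $b^*_{t+1}\le b^*_t$ whichever arm is drawn.*

*Proof.* By (3), $\sum_i(r_i-b^*_t)e^{-\theta_t(i)}=0$. If $A_t=j$, then
$$\sum_i(r_i-b^*_t)e^{-\theta_{t+1}(i)}=(r_j-b^*_t)\big(e^{-\theta_{t+1}(j)}-e^{-\theta_t(j)}\big)\le0,$$
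because $\theta_{t+1}(j)-\theta_t(j)$ has the sign of $r_j-b^*_t$. The left side equals $(b^*_{t+1}-b^*_t)\sum_ie^{-\theta_{t+1}(i)}$. ∎

**Proof of Theorem 1(b).** Let $G_t=\{i:r_i>b^*_t\}$. Since $r_K<b^*_t<r_1$, we have $1\in G_t\subseteq U$. By Lemma 4, these sets are nondecreasing in $t$.

An arm outside $G_t$ has not been raised before time $t$, and arm 1 is never lowered. Thus $\pi_t(G_t)\ge\pi_0(1)$. By the conditional Borel–Cantelli lemma, almost surely $A_t\in G_t$ infinitely often.

Fix such a run. From some time $s$ on, $G_t$ equals a fixed set $G$. Put $\delta=\min_{i\in G}r_i-b^*_s>0$. After time $s$, each draw from $G$ raises a logit by at least $\alpha\delta$, while the logits outside $G$ do not increase. So for all large $t$, every leader belongs to $G$.

The odds against a leader are at most $K-1$. With $E=\bigcup_{j\in U}E_j$, Lemmas 1 and 4 give
$$\mathbb P(E\mid\mathcal F_t)\ge\exp\big(-(K-1)/(1-e^{-\alpha\delta})\big)$$
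for all large $t$ on this run. Thus $\liminf_t\mathbb P(E\mid\mathcal F_t)>0$ almost surely, and Lévy's law gives $\mathbb P(E)=1$. The last claim follows from this and part (a), since $U=\{1\}$ exactly when $r_2=r_K$. ∎

## B Small-stepsize theory

In Sections B.1–B.3 we fix $K\ge2$, the rewards and $\beta<r_1$. We consider any baseline satisfying
$$|b_t-\beta|\le L^{-5}\quad\text{for every }t\text{ and every history}. \tag{4}$$
All statements there hold for sufficiently small $\alpha$. The threshold on $\alpha$ and all implied constants depend only on $r$ and $\beta$.

**Notation.**

- Let $a_i=r_i-\beta$, $a_{t,i}=r_i-b_t$ and $U_\beta=\{i:a_i>0\}$.
- Let $R=1+\max_i|a_i|$ and $\delta=\frac12\min\{\Delta,\min_{i\in U_\beta}a_i\}$.
- Let $T=\lceil L^3/\alpha\rceil$ and $p_*=8R\alpha/L$.
- Arm $i$ is *active* at time $t$ if $\pi_s(i)\ge p_*$ for all $s\le t$, and *dormant* otherwise. The set of active arms is $N_t$.
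- Let $\tau$ be the first $t$ with $A_t\notin N_t$, or $\infty$ if there is none. Note that $\{\tau\ge t\}\in\mathcal F_t$.
- Let $v_t=\sum_{i\in N_t}\pi_t(i)a_{t,i}$.

By (4), $|a_{t,i}|\le R$ for all $i$, and $a_{t,1}-(a_{t,i})_+\ge\delta$ for $i\ne1$. For $i\in U_\beta$ we have $a_{t,i}\ge\delta$, so these logits never decrease.

We use two conditions on the initial policy, of which the second implies the first:
$$\pi_0(1)\ge\alpha L^7\quad\text{and}\quad\pi_0(i)\le\pi_0(1)/L\ \text{ for all }i\notin U_\beta; \tag{5}$$
$$\pi_0(1)\ge1-L^{-2}\quad\text{and}\quad\min_i\pi_0(i)\ge\alpha^{1/2}. \tag{6}$$

### B.1 Dynamics before a dormant arm is drawn

Define the stopped increments
$$\xi_t(i)=(\theta_{t+1}(i)-\theta_t(i))\mathbf 1_{\{\tau>t\}},\qquad\zeta_t=\log(Z_{t+1}/Z_t)\,\mathbf 1_{\{\tau>t\}},$$
and the martingales
$$M_t(i)=\sum_{s<t}(\xi_s(i)-\mathbb E_s\xi_s(i)),\qquad Y_t=\sum_{s<t}(\zeta_s-\mathbb E_s\zeta_s).$$
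On $\{\tau\ge t\}$,
$$\mathbb E_t\xi_t(i)=\alpha a_{t,i}\mathbf 1_{\{i\in N_t\}},\qquad\mathbb E_t\xi_t(i)^2\le\frac{\alpha^2R^2}{\pi_t(i)}\mathbf 1_{\{i\in N_t\}}. \tag{7}$$
Let $Q_t=\sum_{s<t}\sum_{i\notin U_\beta}(\theta_{s+1}(i)-\theta_s(i))_+$. Each summand has conditional mean $\alpha(a_{s,i})_+\le\alpha L^{-5}$. Markov's inequality gives
$$\mathbb P(Q_{2T}>1)=O(L^{-2}). \tag{8}$$
Let $\eta$ be the first time at which one of the following bounds fails:
$$|M_t(1)|\le1/L,\qquad\max_{i\ne1}|M_t(i)|\le\delta L^3/4,\qquad|Y_t|\le\alpha^{1/4},\qquad Q_t\le1. \tag{9}$$
Call $t$ *regular* if $t\le\min(\tau,T)$ and $t<\eta$. This event belongs to $\mathcal F_t$. Every time before a regular time is regular.

**Lemma 5.** *Assume (5).*

*(a) For regular $s\le t$, $\log(Z_t/Z_s)=\alpha\sum_{u=s}^{t-1}v_u+O(\alpha^{1/4})$.*

*(b) At a regular time $t$, we have $\pi_t(1)\ge e^{-2/L}\pi_0(1)$, every dormant arm has probability at most $2p_*$, and $v_t\ge\delta$. In particular, arm 1 is active.*

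*(c) $\mathbb P(\eta\le T)=O(L^{-2})$.*

*(d) If $T$ is regular, the odds against arm 1 at time $T$ are at most $\alpha^2$, and $\mathbb P(A_t=1\ \forall t\ge T\mid\mathcal F_T)=1-O(\alpha)$.*

*Proof.* (a) Suppose that an active arm $i$ is drawn at time $t\le\tau$. Put $p=\pi_t(i)$ and $y=\alpha a_{t,i}/p$. Then $|y|\le L/8$, so $e^{|y|}\le\alpha^{-1/8}$. The relative change $z=Z_{t+1}/Z_t-1=p(e^y-1)$ satisfies
$$|z|\le p|y|e^{|y|}\le R\alpha^{7/8},\qquad|z-\alpha a_{t,i}|\le py^2e^{|y|}\le R^2\alpha^{15/8}/p.$$
Also $|\log(1+z)-z|\le z^2$. Multiplying by $p$ and summing over the active arms, we obtain on $\{\tau\ge t\}$
$$\mathbb E_t\zeta_t=\alpha v_t+O(\alpha^{7/4}),\qquad|\zeta_t|=O(\alpha^{7/8}). \tag{10}$$
The claim follows from the bound on $Y$ in (9), since $T\alpha^{7/4}=o(\alpha^{1/4})$.

(b) We use induction on $t$. Suppose the claims hold at all times before $t$. Arm 1 was then active at those times, so
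$$\theta_t(1)-\theta_0(1)=\alpha\sum_{u<t}a_{u,1}+M_t(1).$$
Since $v_u\le a_{u,1}$, part (a) gives
$$\log(\pi_t(1)/\pi_0(1))\ge-1/L-O(\alpha^{1/4})\ge-2/L.$$
As $e^{-2/L}\alpha L^7>p_*$, arm 1 remains active.

An arm $i$ that became dormant at time $s\le t$ has not been drawn during $[s,t)$. By (a) and the positivity of the earlier $v_u$, we have $\pi_t(i)=\pi_s(i)Z_s/Z_t\le2p_*$.

For $i\notin U_\beta$, condition (5) and $Q_t\le1$ give $\pi_t(i)\le\pi_t(i)/\pi_t(1)\le e/L$. The active arms of $U_\beta$ therefore carry mass $1-O(1/L)$. Hence $v_t\ge2\delta-O(1/L)\ge\delta$.

(c) Stop the martingales at $\eta\wedge T$. Their increments from $t$ to $t+1$ vanish unless $t$ is regular. By (7), (10) and (b), the conditional variances of these increments are $O(\alpha L^{-7})$ for $M(1)$, $O(\alpha L)$ for the other $M(i)$, and $O(\alpha^{7/4})$ for $Y$.

By Doob's inequality, the stopped martingales violate the first three bounds in (9) with respective probabilities
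$$O(T\alpha L^{-7}\cdot L^2),\qquad O(T\alpha L\cdot L^{-6}),\qquad O(T\alpha^{7/4}\cdot\alpha^{-1/2}).$$
Each is $O(L^{-2})$. The fourth bound is covered by (8).

(d) For $i\ne1$ we have $\theta_0(1)-\theta_0(i)\ge\log\pi_0(1)\ge-L$. By (7) and (9),
$$\theta_T(1)-\theta_T(i)\ge-L+\delta\alpha T-1/L-\delta L^3/4\ge\delta L^3/2.$$
The odds against arm 1 are thus at most $Ke^{-\delta L^3/2}\le\alpha^2$. Lemma 1 gives the last claim. ∎

### B.2 The first draw of a dormant arm

Let $\mathcal D=\{\tau<T\wedge\eta\}$. For $j\ne1$ and $x\ge0$, put
$$\Psi_j(x)=\mathbb P(\mathcal D,\ A_\tau=j,\ \pi_\tau(j)\le x).$$

**Lemma 6.** *(a) Under (5), we have $\Psi_j(x)=O(x/\alpha)$, $\mathbb P(\mathcal D)=O(1/L)$, and*
$$\mathbb P(A_t=1\ \forall t\ge T)=1-O(1/L).$$

*(b) Under (6), for $j\in U_\beta\setminus\{1\}$ and $\alpha/L^2\le x\le p_*/2$,*
$$\Psi_j(x)=\frac x{\alpha a_1}+O(L^{-2}).$$

*Proof.* Summing over the value $t$ of $\tau$ and conditioning on $\mathcal F_t$ gives $\Psi_j(x)=\mathbb EX$, where
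$$X=\sum_{t<T}\pi_t(j)\,\mathbf 1\{t\text{ regular},\ j\notin N_t,\ \pi_t(j)\le x\}.$$
If $j$ is dormant at time $s$ and $t\ge s$ is regular, Lemma 5(a) gives
$$\pi_t(j)=\pi_s(j)\exp\Big(-\alpha\sum_{u=s}^{t-1}v_u+O(\alpha^{1/4})\Big). \tag{11}$$

(a) Apply (11) from the first time $s$ that contributes to $X$, if there is one. Since $v_u\ge\delta$, summing a geometric series gives $X=O(x/\alpha)$ on every run.

On $\mathcal D$, Lemma 5(b) gives $A_\tau\ne1$ and $\pi_\tau(A_\tau)\le2p_*$. Hence $\mathbb P(\mathcal D)=\sum_{j\ne1}\Psi_j(2p_*)=O(1/L)$. If $\eta>T$ and $\mathcal D$ does not occur, then $T$ is regular. So $T$ is regular with probability $1-O(1/L)$, and Lemma 5(d) finishes this part.

(b) Under (6), Lemma 5(b) gives $\pi_u(1)=1-O(1/L)$ at regular times. Therefore $v_u=a_1+O(1/L)$ at those times. The same geometric series now gives, on every run,
$$X\le(1+O(1/L))\frac x{\alpha a_1}.$$

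For a lower bound, suppose that $T$ is regular. Then $\pi_0(j)>x>\alpha^2\ge\pi_T(j)$. Let $s\in[1,T]$ be the first time with $\pi_s(j)\le x$. Arm $j$ is dormant at time $s$. Its logit never decreases, so (10) gives
$$\pi_s(j)\ge\pi_{s-1}(j)e^{-\zeta_{s-1}}\ge x(1-O(\alpha^{7/8})).$$

Put $n_0=\lceil1/(\alpha L)\rceil$ and $n_1=\lfloor\sqrt L/\alpha\rfloor$. Since $\pi_T(j)/\pi_s(j)=O(\alpha L^2)$, equation (11) forces $T-s>n_1$. It also gives $\pi_t(j)\le x$ for $s+n_0\le t\le T$, because $\delta/L$ dominates $\alpha^{1/4}$. All times from $s+n_0$ to $s+n_1$ thus contribute to $X$, and
$$X\ge(1-O(\alpha^{1/4}))\,x\sum_{n=n_0}^{n_1}e^{-\alpha(a_1+O(1/L))n}\ge(1-O(1/L))\frac x{\alpha a_1}.$$
This holds with probability $1-O(1/L)$. Taking expectations and using $x/\alpha=O(1/L)$ proves (b). ∎

### B.3 Commitment or recovery

Let $H_j=\{A_t=j\text{ for all }t\ge2T\}$. For $j\in U_\beta$ we have $H_j\subseteq E_j$.

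**Lemma 7.** *Under (6), for $j\in U_\beta\setminus\{1\}$,*
$$\mathbb P(H_j)=\frac{a_j}{2a_1L}+O\Big(\frac{\log L}{L^2}\Big).$$
*Moreover, $\mathbb P\big(\bigcup_{j\in U_\beta}H_j\big)=1-O(\log L/L^2)$.*

*Proof.* For $j\in U_\beta\setminus\{1\}$, set
$$x_j^-=\frac{\alpha a_j}{2L+10\log L},\qquad x_j^+=\frac{\alpha a_j}{2L-10\log L}.$$
Both lie in the range of Lemma 6(b). For $j\notin U_\beta$, set $x_j^-=0$ and $x_j^+=\alpha/L^2$. On $\mathcal D$, write $j=A_\tau$, $p=\pi_\tau(j)$ and $y=\alpha a_{\tau,j}/p$. We distinguish three cases.

*Case 1: $p\le x_j^-$.* Then $j\in U_\beta$, and (4) gives $y\ge2L+10\log L-1$. The function $e^y/y$ increases on $[1,\infty)$, so for some constant $c>0$,
$$pe^y=\alpha a_{\tau,j}\,e^y/y\ge cL^9/\alpha.$$
The odds against $j$ at time $\tau+1$ are $(1-p)/(pe^y)=O(\alpha L^{-9})$. By Lemma 1, $H_j$ has conditional probability $1-O(L^{-9})$.

*Case 2: $p>x_j^+$.* If $j\in U_\beta$, then $y\le2L-10\log L+1$. Otherwise $y\le L^{-3}\le1$. Since $p\le2p_*$, in both situations $pe^y=O(\alpha^{-1}L^{-11})$. Also $\pi_\tau(1)\ge1/2$, so
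$$\pi_{\tau+1}(1)\ge\frac{\pi_\tau(1)}{1+pe^y}\ge\alpha L^7.$$
By time $\tau+1$, the logit of each arm $i\notin U_\beta$ has risen by at most $Q_\tau+1\le2$. Hence
$$\pi_{\tau+1}(i)/\pi_{\tau+1}(1)\le2e^2L^{-2}\le1/L,$$
and $\pi_{\tau+1}$ satisfies (5).

Condition on the history and restart the process at time $\tau+1$, defining active arms afresh. The restarted baseline still satisfies (4). Since $\tau+1\le T$, Lemma 6(a) shows that $H_1$ has conditional probability $1-O(1/L)$. As $\mathbb P(\mathcal D)=O(1/L)$, the probability that Case 2 occurs without $H_1$ is $O(L^{-2})$.

*Case 3: $x_j^-<p\le x_j^+$.* By Lemma 6, this case has probability
$$\sum_{j\ne1}\big(\Psi_j(x_j^+)-\Psi_j(x_j^-)\big)=O(\log L/L^2).$$

Finally, Lemma 5(c) and (d) give $\mathbb P(\mathcal D^c\cap H_1^c)=O(L^{-2})$. So, outside an event of probability $O(\log L/L^2)$, Case 1 with arm $j$ leads to $H_j$, and every other run belongs to $H_1$. This proves the second claim. The events $H_j$ are disjoint, so for $j\in U_\beta\setminus\{1\}$,
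$$\mathbb P(H_j)=\Psi_j(x_j^-)+O(\log L/L^2).$$
Lemma 6(b) now gives the first claim. ∎

### B.4 Arbitrary initial policies and efficient baselines

From here on, constants may also depend on $\theta_0$ and on a uniform bound for the baseline.

**Lemma 8.** *Suppose that $|b_t|$ is bounded uniformly over $t$, histories and $\alpha$. Let $t_0=\lceil\sqrt L/\alpha\rceil$. With probability $1-O(\sqrt{\alpha L})$, the policy $\pi_{t_0}$ satisfies (6) and $\Gamma(\theta_{t_0})\ge\gamma\sqrt L-O(1)$.*

*Proof.* Write
$$\theta_t(i)=\theta_0(i)+\alpha\sum_{s<t}(r_i-b_s)+m_t(i),$$
where $m(i)$ is a martingale. Stop when some $|m_t(i)|$ first exceeds 1. Before stopping,
$$\theta_t(i)-\theta_t(k)=\alpha t(r_i-r_k)+O(1)\quad\text{for all }i,k.$$
For such $t\le t_0$, this gives $\min_i\pi_t(i)\ge e^{-O(\sqrt L)}\ge\alpha^{1/2}$. The conditional variances of the martingale increments are then $O(\alpha^{3/2})$. By Doob's inequality, stopping occurs by time $t_0$ with probability $O(t_0\alpha^{3/2})=O(\sqrt{\alpha L})$.

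Otherwise, the displayed estimate holds at $t_0$. It gives the bounds on $\Gamma$ and $\min_i\pi_{t_0}(i)$, as well as $1-\pi_{t_0}(1)=O(e^{-\Delta\sqrt L})\le L^{-2}$. ∎

**Proof of Proposition 1.** Condition on a history up to $t_0$ for which the conclusion of Lemma 8 holds, and apply Lemma 7 from time $t_0$. The events $E_j$ are disjoint, and $H_j\subseteq E_j$ for $j\in U_\beta$. These $H_j$ cover all but $O(\log L/L^2)$ of the probability. This determines every $\mathbb P(E_j)$, and $\rho$, up to that error. ∎

**Proof of Theorem 1(c).** By Lemma 2, $C$-efficient baselines are uniformly bounded, so Lemma 8 applies. Condition on a history up to $t_0$ for which its conclusion holds, and count time from $t_0$.

Define an auxiliary run from the same state, drawing its arms with the same uniform random variables. Its baseline is the original rule, evaluated on the auxiliary history and projected onto $[r_K-L^{-5},r_K+L^{-5}]$. This run satisfies (4) and (6) with $\beta=r_K$, for which $U_\beta=U$.

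By (8) and Lemma 7, with probability $1-O(\log L/L^2)$ the auxiliary run has $Q_{2T}\le1$ and belongs to some $H_j$ with $j\in U$. On this event, arm $K$ is not drawn from time $2T$ on, so its logit never exceeds its starting value by more than 1. The logits in $U$ never decrease. Hence $\Gamma\ge\gamma\sqrt L-O(1)$ at all times in the auxiliary run.

We claim that the two runs coincide on this event. If they agree up to time $t$, then Lemma 2 gives
$$|b_t-r_K|=O(e^{-\gamma\sqrt L/2})\le L^{-5}.$$
The projection then has no effect, so the runs agree up to time $t+1$. This proves the claim by induction.

The conclusions of Lemma 7 therefore hold for the original run, with $a_j=r_j-r_K$. We finish as in the proof of Proposition 1. All constants depend only on $r$, $\theta_0$ and $C$. ∎

## C Convergence with an unbounded budget

Here $K\ge3$ and $\alpha$ is fixed. Let $\bar b=(r_1+r_2)/2$, a gap baseline. Let $W(\theta)$ be the second largest logit, counted with multiplicity, minus the smallest. Set
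$$\kappa=12KD^2/\Delta^2,\qquad h=\alpha\Delta/2,\qquad c_1=\exp\big(-(K-1)/(1-e^{-h})\big).$$

**Lemma 9 (Cost of the gap baseline).** *If arm 1 is not a leader, then $\mathrm{Var}_\pi(\bar b)\le\kappa e^{W(\theta)}\mathrm{Var}^*_\pi$.*

*Proof.* For any $b$, put $u_i=(r_i-b)/\pi(i)$ and $g_i=u_i(e_i-\mathbf 1/K)$. For $i\ne k$,
$$\|g_i-g_k\|^2=u_i^2+u_k^2-(u_i-u_k)^2/K\ge(u_i^2+u_k^2)/3.$$
Therefore
$$\mathrm{Var}_\pi(b)=\frac12\sum_{i\ne k}\pi(i)\pi(k)\|g_i-g_k\|^2\ge\frac13\sum_i(1-\pi(i))\frac{(r_i-b)^2}{\pi(i)}.$$
Choose a leader $\ell$ and an arm $k\notin\{1,\ell\}$, and let $\pi_{\min}=\min_i\pi(i)$. Both $\pi(1)$ and $\pi(k)$ are at most $\min\{1/2,e^W\pi_{\min}\}$. Also $(r_1-b)^2+(r_k-b)^2\ge\Delta^2/2$. Hence $\mathrm{Var}^*_\pi\ge\Delta^2e^{-W}/(12\pi_{\min})$. On the other hand, (2) gives $\mathrm{Var}_\pi(\bar b)\le KD^2/\pi_{\min}$. ∎

**Lemma 10 (Rescue).** *There is a finite function $B(w)\ge w$ with the following property. From any $\theta$ with $W(\theta)\le w$, NPG with baseline $\bar b$ almost surely makes arm 1 a leader in finite time. With probability at least $c_1/2$, it keeps $W\le B(w)$ until then.*

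*Proof.* Under $\bar b$, a draw of arm 1 raises its logit by at least $h$. A draw of any other arm lowers that arm's logit by at least $h$. So the differences $\theta(1)-\theta(i)$ never decrease, and neither does $\pi(1)$.

Call $\max_i\theta(i)-\min_i\theta(i)$ the *range*. From a state with range at most $x$, we have $\pi(1)\ge e^{-x}/K$ forever, and $\lceil x/h\rceil$ draws of arm 1 make it a leader. The expected time needed is at most $n(x)=\lceil x/h\rceil Ke^x$. This proves the first claim.

For the second, we may assume that arm 1 is not a leader. Choose a leader $\ell$, and consider the finite continuation that draws $\ell$ for as long as it is a leader. Counting backwards from the last such draw, the odds against $\ell$ are at most $(K-1)e^{-mh}$ for $m=0,1,\dots$. This continuation therefore has probability at least $c_1$.

The value of $W$ is unchanged until the last of these draws, which lowers $\theta(\ell)$ by at most $\alpha DK$. The range is then at most $x=w+\alpha DK$. By Markov's inequality, arm 1 becomes a leader within $2n(x)$ further steps with probability at least $1/2$.

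One step takes a range of at most $y$ to a range of at most $f(y)=y+\alpha DKe^y$. We can thus take $B(w)$ to be the $\lceil2n(x)\rceil$-fold iterate of $f$ at $x$. ∎

**Proof of Theorem 2.** If the budget is bounded, any baseline that respects it is $C$-efficient with $C=\sup_tC_t$. Since $2\in U$, Theorem 1(a) gives $\rho>0$.

Suppose now that $C_t\to\infty$. Use $b^*_t$ except during *rescues*, when $\bar b$ is used.

- A rescue starts at time $t$ if none is in progress, arm 1 is not a leader, and $C_t\ge\kappa e^{B(W(\theta_t))}$.
- It ends at the first later time $t'$ at which arm 1 is a leader or $\kappa e^{W(\theta_{t'})}>C_{t'}$. At time $t'$ the baseline is again $b^*_{t'}$.

By Lemma 9, this baseline respects the budget.

When arm 1 is a leader, its weight in the average (3) is at most $1/K$, so $r_1-b^*_t\ge\Delta/2$. Drawing arm 1 keeps it a leader. Lemma 1 then gives $\mathbb P(E_1\mid\mathcal F_t)\ge c_1$. By Lemma 10 and the monotonicity of the budget, $\mathbb P(E_1\mid\mathcal F_t)\ge c_1^2/2$ whenever a rescue starts at time $t$.

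By Lévy's law, almost every run outside $E_1$ has finitely many rescues, and has arm 1 as a leader only finitely often. Each rescue ends almost surely, so such a run uses $b^*_t$ from some time on.

For each fixed $s$, apply Theorem 1(b) starting from $\theta_s$. It shows that the runs which use $b^*_t$ at all $t\ge s$ and never commit have probability zero. Hence almost every run outside $E_1$ commits to some $j\ne1$. On such a run, $W(\theta_t)$ is eventually constant. Since $C_t\to\infty$, another rescue would start after the last one, a contradiction.

Thus $\mathbb P(E_1)=1$. On $E_1$, arm 1 is a leader at all large times, so $b_t=b^*_t$ for all but finitely many $t$. ∎

## D Other results

### D.1 Decaying stepsizes

**Proof of Proposition 2.** Let $S_t=\sum_{s<t}\alpha_s$. The proof of Lemma 3 only needs $S_t\to\infty$, and Lemma 2 does not involve the stepsize. Follow the proof of Theorem 1(a), drawing only $j$ from the time $s$ at which steering ends. If the odds against $j$ are then $\omega$, they are at most $\omega e^{-\gamma(S_t-S_s)/2}$ at time $t\ge s$. This sequence is summable because $S_t/\log t\to\infty$. The product in the proof of Lemma 1 is therefore positive. ∎

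### D.2 Stochastic rewards

**Proof of Proposition 3.** The baseline $b^*_\pi$ is the same function of $\theta$ as before. By Lemma 2, there is $M$ such that $\Gamma(\theta)\ge M$ implies $b^*_\pi\le r_j-\gamma/2$. Choose $\varepsilon\in(0,1)$ such that $|X-b|\,\varepsilon/(1-\varepsilon)\le\gamma/8$ for every possible reward $X$ and every $b\in[r_K,r_1]$.

Run the procedure of Lemma 3, requiring in addition that arm $K$ returns at most its mean and that arms in $U$ return at least theirs. Then draw $j$, with rewards at least $r_j$, until $\pi(j)\ge1-\varepsilon$. Each step has positive conditional probability. The number of steps is bounded, because the logits after a bounded number of updates are bounded. So with positive probability we reach a time $s$ with $\Gamma(\theta_s)\ge M$ and $\pi_s(j)\ge1-\varepsilon$.

Let $X_1,X_2,\dots$ be the subsequent rewards of arm $j$, generated in advance. A random walk with positive drift stays nonnegative with positive probability. So with positive probability,
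$$\sum_{k\le n}(X_k-r_j+\gamma/8)\ge0\quad\text{for all }n.$$
Condition on such a sequence, and consider the continuation that draws only $j$. As long as $\theta(j)\ge\theta_s(j)$, we have $\Gamma\ge M$ and $\pi(j)\ge1-\varepsilon$. The $k$-th increment of $\theta(j)$ is then at least $\alpha(X_k-r_j+3\gamma/8)$. By induction,
$$\theta_{s+n}(j)\ge\theta_s(j)+\alpha\gamma n/4\quad\text{for all }n.$$
The odds against $j$ decay geometrically. As in Lemma 1, the continuation has positive probability and $\pi_t(j)\to1$ along it. ∎
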